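# Second-order necessary optimality conditions in bilevel programming: a counterexample, a correction and short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reexamine the second-order necessary conditions of Dardour, Lafhim and Kalmoun for partially calm bilevel problems with locally Lipschitz data. Their main theorem, the primal condition for the value function reformulation, is false as stated: it fails for a linear lower-level problem in one variable. We prove a corrected condition, which uses the parabolic derivative of the value function and needs fewer assumptions. The published conclusion follows when the negative of the value function is locally Lipschitz and Clarke regular. The same argument proves their primal theorem for the Ψ-reformulation at full strength. Both proofs take a few lines and use only definitions. The dual conditions then follow from a theorem of the alternative.

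**Keywords.** Bilevel optimization; Clarke's generalized derivative; Parabolic derivative; Partial calmness; Value function.

**2020 Mathematics Subject Classification.** 90C46, 49J52.

## 1. Introduction

In a bilevel program, some of the variables are required to solve a second optimization problem, parametrized by the others. We study the model

$$\min_{x,y}\{F(x,y)\mid G(x,y)\le 0,\ y\in S(x)\},\tag{BOP}$$

where $S(x)$ is the solution set, and $\varphi(x)$ the optimal value, of the lower-level problem

$$\min_y\{f(x,y)\mid g(x,y)\le 0\}.\tag{P[x]}$$

Here $F,f,G,g$ are defined on $\mathbb R^n\times\mathbb R^m$, with values in $\mathbb R,\mathbb R,\mathbb R^p,\mathbb R^q$, respectively.

Testing optimality along parabolas is a classical method; see Ben-Tal and Zowe [1]. For single-level problems with locally Lipschitz data, second-order necessary conditions were obtained by Ivanov [7], Constantin [3], and Xiao, Tuyen, Yao and Wen [11]. Liu, Xu and Zhang [8] gave conditions in terms of parabolic derivatives and applied them to bilevel problems through the lower-level solution map. Mehlitz and Zemkoho [9] used the parabolic derivative of $\varphi$ in sufficient conditions for (BOP).

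Dardour, Lafhim and Kalmoun [4] stated necessary conditions for (BOP) under the partial calmness assumption of Ye and Zhu [13]. They used the value function reformulation and the Ψ-reformulation of Ye [12]. **Their main result, [4, Theorem 3.1], cannot be proved at full strength, because it is false.** We establish the following, always under partial calmness and for locally Lipschitz objectives and active constraints.

- Example 3.1 meets every hypothesis of [4, Theorem 3.1] and violates its conclusion for every penalty parameter.
- Theorem 3.1 corrects the terms involving $\varphi$. It applies to every problem covered by the original hypotheses, and it needs neither their constraint qualification nor their compactness assumption. If $-\varphi$ is locally Lipschitz and regular, it gives the published conclusion (Corollary 3.1).
- Theorem 4.1 is the other primal theorem, [4, Theorem 4.1], at full strength.
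- Theorems 3.2 and 4.2 contain the dual results [4, Theorem 3.3] (for $C^2$ lower-level data) and [4, Theorem 4.2].

Comparing a point of the parabola with the corresponding point of its tangent ray is not our idea. It appears in [11, Lemma 2.2] and in [4]. In those papers, negative and vanishing first derivatives are handled by separate arguments with sequences, one of which uses Lipschitz constants. This is done for the constraints and again for the objective. Here a single inequality, (2.1), does all the work, and the primal proofs make no case distinction for the objective. In particular, they use no Lipschitz estimate for $\varphi$ or $\Psi$, so the stability theorems invoked in [4] are not needed.

Section 2 fixes the notation and proves two short lemmas. Sections 3 and 4 treat the value function reformulation and the Ψ-reformulation, respectively.

## 2. Preliminaries

### 2.1. Notations and constraint qualifications

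Write $z=(x,y)$, and list the constraint functions $G_1,\dots,G_p,g_1,\dots,g_q$ as $c_k$, $k\in K$. Set

$$\Omega=\{z\mid c_k(z)\le0,\ k\in K\},\qquad \Pi=\{z\mid g(z)\le 0\},\qquad Y(x)=\{y\mid g(x,y)\le0\}.$$

Fix $\bar z=(\bar x,\bar y)$ and let $\bar K=\{k\mid c_k(\bar z)=0\}$. The following assumption, common to all the theorems of [4], is in force throughout.

**(H)** The point $\bar z$ is a local solution of (BOP). The functions $F$ and $c_k$, $k\in\bar K$, are Lipschitz near $\bar z$, and the remaining $c_k$ are continuous at $\bar z$.

For smooth $f,g$, let $\ell(x,y,w)=f(x,y)+w^\top g(x,y)$ and

$$\Lambda(x,y)=\{w\ge0\mid\nabla_y\ell(x,y,w)=0,\ w^\top g(x,y)=0\}.$$

Condition *LMFCQ* holds at a point of $\Pi$ if some $v$ satisfies $\nabla_yg_j^\top v<0$ for all active $j$. Condition *LLICQ* holds if these gradients are linearly independent.

### 2.2. Generalized differentiation

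Let $h$ be real-valued near $\bar z$. The derivatives of Clarke [2] and of Páles and Zeidan [10] are

$$h^\circ(\bar z,d)=\limsup_{z\to\bar z,\ s\downarrow0}\frac{h(z+sd)-h(z)}{s},\qquad h^{\circ\circ}(\bar z,d)=\limsup_{t\downarrow0}\frac{h(\bar z+td)-h(\bar z)-th^\circ(\bar z,d)}{t^2/2}.$$

We use them only when $h^\circ(\bar z,\cdot)$ is finite, as it is for locally Lipschitz $h$. It is then sublinear. A locally Lipschitz $h$ is *regular* at $\bar z$ if the one-sided directional derivative $h'(\bar z,\cdot)$ exists and equals $h^\circ(\bar z,\cdot)$.

Second-order derivatives may be infinite. A sum containing $+\infty$ is read as $+\infty$, and terms with a zero multiplier are omitted.

Given $d=(d_1,d_2)$ and $r=(r_1,r_2)$, put

$$z_t=(x_t,y_t)=\bar z+td+\tfrac12t^2r,\qquad Q_th=\frac{h(z_t)-h(\bar z)-th^\circ(\bar z,d)}{t^2/2}.$$

Taking $z=\bar z+td$ and $s=t^2/2$ in the definition of $h^\circ(\bar z,r)$ gives

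$$h(z_t)\le h(\bar z+td)+\tfrac12t^2h^\circ(\bar z,r)+o(t^2),\tag{2.1}$$

and therefore

$$\limsup_{t\downarrow0}Q_th\le h^\circ(\bar z,r)+h^{\circ\circ}(\bar z,d).\tag{2.2}$$

Let $L=\{d\mid c_k^\circ(\bar z,d)\le0,\ k\in\bar K\}$ and $K_0(d)=\{k\in\bar K\mid c_k^\circ(\bar z,d)=0\}$. The constraints enter the optimality conditions through the system in $r$

$$c_k^\circ(\bar z,r)+c_k^{\circ\circ}(\bar z,d)<0,\qquad k\in K_0(d),\tag{2.3}$$

which is (3.2)–(3.3), and also (4.2)–(4.3), of [4].

**Lemma 2.1.** *If $d\in L$ and $r$ solves (2.3), then $z_t\in\Omega$ for all small $t>0$.*

*Proof.* Inactive constraints stay negative by continuity. For $k\in\bar K$, (2.1) gives

$$\limsup_{t\downarrow0}\frac{c_k(z_t)}{t^2/2}\le c_k^\circ(\bar z,r)+\limsup_{t\downarrow0}\frac{c_k(\bar z+td)}{t^2/2}.$$

The last term is $c_k^{\circ\circ}(\bar z,d)$ if $k\in K_0(d)$. Otherwise it is $-\infty$, because $c_k(\bar z+td)\le tc_k^\circ(\bar z,d)+o(t)$. So the right-hand side is negative. □

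### 2.3. Partial calmness and exact penalization

Let $\pi:\Omega\to[0,+\infty]$ satisfy $\pi(\bar z)=0$. Later $\pi$ will be $f-\varphi$ or $\Psi$.

**Definition 2.1** ([13]). The problem $\min\{F(z)\mid \pi(z)\le0,\ z\in\Omega\}$ is *partially calm* at $\bar z$ if there are $M,\delta>0$ such that

$$F(z)-F(\bar z)+M\pi(z)\ge0\tag{2.4}$$

for all $z\in\Omega$ with $\|z-\bar z\|<\delta$ and $\pi(z)<\delta$.

Call $\kappa>0$ *admissible* if $\bar z$ is a local minimizer of $\kappa F+\pi$ on $\Omega$. The next fact is due to Ye and Zhu [13].

**Lemma 2.2.** *Under partial calmness, every $\kappa\in(0,1/M]$ is admissible.*

*Proof.* Near $\bar z$ we have $F(z)-F(\bar z)>-M\delta$, so (2.4) also holds where $\pi(z)\ge\delta$. Multiply (2.4) by $\kappa$ and use $\kappa M\pi\le\pi$. □

The statements in [4] do not specify the penalty parameter, and their proofs choose an admissible one. Our results hold for every admissible parameter.

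## 3. Second-order necessary optimality conditions via (LLVF) reformulation

Take $\pi=f-\varphi$, which is nonnegative on $\Omega$ and vanishes at $\bar z$. The reformulation is

$$\min\{F(z)\mid f(z)-\varphi(x)\le0,\ z\in\Omega\}.\tag{LLVF}$$

Suppose that $f$ is Lipschitz near $\bar z$ and that $\varphi'(\bar x,\cdot)$ exists and is finite. Define

$$\Theta(d)=\kappa F^\circ(\bar z,d)+f^\circ(\bar z,d)-\varphi'(\bar x,d_1),\qquad \mathscr C(\bar z)=\{d\in L\mid\Theta(d)\le0\},$$

$$A(d,r)=\kappa\big(F^\circ(\bar z,r)+F^{\circ\circ}(\bar z,d)\big)+f^\circ(\bar z,r)+f^{\circ\circ}(\bar z,d),$$

and the upper parabolic derivative

$$\varphi''_+(\bar x,d_1,r_1)=\limsup_{t\downarrow0}\frac{\varphi(\bar x+td_1+\frac12t^2r_1)-\varphi(\bar x)-t\varphi'(\bar x,d_1)}{t^2/2}.$$

When $r_1=0$ and the limit exists, it is denoted by $\varphi''(\bar x,d_1)$.

In addition to the above, [4, Theorem 3.1] assumes partial calmness, second-order directional differentiability of $\varphi$ at $\bar x$, compactness of $\Pi$, and LMFCQ on $\{\bar x\}\times S(\bar x)$. It asserts that, for $d\in\mathscr C(\bar z)$, no $r$ solves both (2.3) and

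$$A(d,r)<\varphi'(\bar x,r_1)+\varphi''(\bar x,d_1).\tag{3.1}$$

The assertion becomes true when the right-hand side is replaced by the parabolic derivative.

**Theorem 3.1.** *Assume (H). Let $f$ be Lipschitz near $\bar z$, let $\varphi'(\bar x,\cdot)$ exist and be finite, and let (LLVF) be partially calm at $\bar z$. Then, for every admissible $\kappa$ and every $d\in\mathscr C(\bar z)$, no $r$ solves both (2.3) and*

$$A(d,r)<\varphi''_+(\bar x,d_1,r_1).\tag{3.2}$$

*Proof.* Let $r$ solve (2.3). By Lemma 2.1 and the admissibility of $\kappa$, for small $t>0$,

$$\varphi(x_t)-\varphi(\bar x)\le\kappa\big(F(z_t)-F(\bar z)\big)+f(z_t)-f(\bar z).$$

Add the inequality $-t\varphi'(\bar x,d_1)\le-t\kappa F^\circ(\bar z,d)-tf^\circ(\bar z,d)$, which expresses $\Theta(d)\le0$, and divide by $t^2/2$:

$$\frac{\varphi(x_t)-\varphi(\bar x)-t\varphi'(\bar x,d_1)}{t^2/2}\le\kappa\,Q_tF+Q_tf.$$

By (2.2), taking upper limits gives $\varphi''_+(\bar x,d_1,r_1)\le A(d,r)$. □

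**Corollary 3.1.** *In Theorem 3.1, suppose also that $\varphi$ is Lipschitz near $\bar x$ and that $\varphi''(\bar x,d_1)$ exists. Then no $r$ solves both (2.3) and*

$$A(d,r)<-(-\varphi)^\circ(\bar x,r_1)+\varphi''(\bar x,d_1).\tag{3.3}$$

*If $-\varphi$ is regular at $\bar x$, for instance if $\varphi$ is $C^1$ or concave near $\bar x$, this is exactly the conclusion of [4, Theorem 3.1].*

*Proof.* Inequality (2.1) for $-\varphi$ shows that the right-hand side of (3.3) is at most $\varphi''_+(\bar x,d_1,r_1)$. If $-\varphi$ is regular, then $-(-\varphi)^\circ(\bar x,r_1)=\varphi'(\bar x,r_1)$. □

**Corollary 3.2.** *In Theorem 3.1, suppose also that $f,g$ are $C^1$, that $\Pi$ is compact, that LMFCQ holds on $\{\bar x\}\times S(\bar x)$, and that $\varphi''(\bar x,d_1)$ exists. Then no $r$ solves both (2.3) and*

$$A(d,r)<\inf_{y\in S(\bar x)}\ \inf_{w\in\Lambda(\bar x,y)}\langle\nabla_x\ell(\bar x,y,w),r_1\rangle+\varphi''(\bar x,d_1).$$

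*Proof.* Under these assumptions on $f$ and $g$, Gauvin and Dubeau [6] proved that $\varphi$ is Lipschitz near $\bar x$ and that its Clarke subdifferential satisfies

$$\partial\varphi(\bar x)\subset\operatorname{co}\{\nabla_x\ell(\bar x,y,w)\mid y\in S(\bar x),\ w\in\Lambda(\bar x,y)\}.$$

Hence $-(-\varphi)^\circ(\bar x,r_1)=\min_{\xi\in\partial\varphi(\bar x)}\langle\xi,r_1\rangle$ is at least the double infimum, and Corollary 3.1 applies. □

Under LLICQ each $\Lambda(\bar x,y)$ is a singleton, and we recover [4, Corollary 3.1] for $C^1$ lower-level data. We now show that the hypotheses of [4, Theorem 3.1] do not suffice for its conclusion.

**Example 3.1.** Let $n=m=1$, $\bar z=(0,0)$, and

$$F=x^4,\quad G=x-1,\quad f=y,\quad g_1=x-y,\quad g_2=-x-y,\quad g_3=y-1.$$

For $|x|\le1$ we have $S(x)=\{|x|\}$ and $\varphi(x)=|x|$. All the hypotheses of [4, Theorem 3.1] hold:

- The data are polynomials, and $\bar z$ is the unique global solution of (BOP).
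- The set $\Pi=\{|x|\le y\le1\}$ is nonempty and compact.
- We have $S(0)=\{0\}$, only $g_1$ and $g_2$ are active at $\bar z$, and LMFCQ holds with $v=1$.
- Both $F$ and $f-\varphi$ are nonnegative on $\Omega$ and vanish at $\bar z$. So partial calmness holds, and every $\kappa>0$ is admissible.
- We have $\varphi'(0,d_1)=|d_1|$ and $\varphi''(0,d_1)=0$. The parabolic derivative also exists as a limit. It equals $r_1\operatorname{sign}d_1$ for $d_1\ne0$, and $|r_1|$ for $d_1=0$.

Take $d=(1,1)$. Then $\Theta(d)=0+1-1=0$, $g_1^\circ(\bar z,d)=0$ and $g_2^\circ(\bar z,d)=-2$. Thus $d\in\mathscr C(\bar z)$, and only $g_1$ occurs in (2.3). Since $A(d,r)=r_2$, the system (2.3), (3.1) reads

$$r_1<r_2,\qquad r_2<|r_1|.$$

It has the solution $r=(-1,0)$. Hence [4, Theorem 3.1] fails, whatever $\kappa$ is chosen. The corrected system (2.3), (3.2) reads $r_1<r_2<r_1$ and has no solution.

The example also refutes [4, Corollaries 3.2 and 3.3], which concern convex lower-level problems. Indeed, $\Lambda(0,0)=\{w\ge0\mid w_1+w_2=1,\ w_3=0\}$, and the expression that replaces $\varphi'(\bar x,r_1)$ in both corollaries is $\max_{w\in\Lambda(0,0)}(w_1-w_2)r_1=|r_1|$.

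**Remark 3.1.** The error in [4] is in Step 2(b) of the proof of Theorem 3.1. There the quotient $\big(\varphi(x_t)-\varphi(\bar x+td_1)\big)/(t^2/2)$ is replaced in the limit by $\varphi'(\bar x,r_1)$, although its base point moves with $t$. In Example 3.1 the quotient equals $-1$ for small $t$, while $\varphi'(0,-1)=1$.

**Remark 3.2.** The failure is not special to this example. Let $F$, $f$ and the active constraints be $C^2$, and let $\varphi$ be Lipschitz near $\bar x$. Suppose that $d\in L$, $\Theta(d)=0$, $\varphi''(\bar x,d_1)$ is finite, (2.3) has a solution $r$, and

$$\eta:=\varphi'(\bar x,d_1)+\varphi'(\bar x,-d_1)>0.$$

Then $r-sd$ solves (2.3) for every $s>0$, and $A(d,r-sd)=A(d,r)-s\varphi'(\bar x,d_1)$. Since $\varphi'(\bar x,\cdot)$ is Lipschitz, $\varphi'(\bar x,r_1-sd_1)=s\varphi'(\bar x,-d_1)+O(1)$. At $r-sd$, the left side of (3.1) minus the right side is therefore $-s\eta+O(1)$. So $r-sd$ also solves (3.1) for large $s$.

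For the dual conditions we use the theorem of Fan, Glicksberg and Hoffman [5]: if finitely many finite convex functions on $\mathbb R^N$ are nowhere all negative, then some convex combination of them is nonnegative everywhere.

**Lemma 3.1.** *Let $\rho_i$ be finitely many finite sublinear functions, and let $b_i\in[-\infty,+\infty)$. If no $r$ satisfies all the inequalities $\rho_i(r)+b_i<0$, then there are $\gamma_i\ge0$, not all zero, with $\sum\gamma_i\rho_i\ge0$ everywhere and $\sum\gamma_ib_i\ge0$.*

*Proof.* The inequalities with $b_i=-\infty$ always hold. Delete them and give them zero multipliers. The remaining system is inconsistent, hence nonempty, and [5] gives $\sum\gamma_i(\rho_i(r)+b_i)\ge0$ for all $r$. Taking $r=0$ gives the second claim. Replacing $r$ by $sr$ and letting $s\to\infty$ gives the first. □

**Theorem 3.2.** *Under the assumptions of the first assertion of Corollary 3.1, set*

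$$\rho(r)=\kappa F^\circ(\bar z,r)+f^\circ(\bar z,r)+(-\varphi)^\circ(\bar x,r_1),\qquad b=\kappa F^{\circ\circ}(\bar z,d)+f^{\circ\circ}(\bar z,d)-\varphi''(\bar x,d_1).$$

*Suppose that*

$$c_k^{\circ\circ}(\bar z,d)<+\infty\ \text{ for }k\in K_0(d),\qquad b<+\infty\ \text{ if }\Theta(d)=0.\tag{3.4}$$

*Then there are $\lambda\ge0$ and $\gamma_k\ge0$, $k\in K_0(d)$, not all zero, such that*

$$\lambda\Theta(d)=0,\qquad\lambda\rho(\cdot)+\sum_k\gamma_kc_k^\circ(\bar z,\cdot)\ge0,\qquad\lambda b+\sum_k\gamma_kc_k^{\circ\circ}(\bar z,d)\ge0.\tag{3.5}$$

*Proof.* If $\Theta(d)=0$, apply Lemma 3.1 to (2.3) together with (3.3), which is $\rho(r)+b<0$.

If $\Theta(d)<0$, let $P=\kappa F+\pi$. For any $r$, applying (2.1) to the summands of $P$ gives

$$P(z_t)\le P(\bar z+td)+O(t^2)\le P(\bar z)+t\Theta(d)+o(t)<P(\bar z)$$

for small $t>0$. By Lemma 2.1 and admissibility, (2.3) alone has no solution. Apply Lemma 3.1 to it and set $\lambda=0$. □

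**Remark 3.3.** In [4, Theorem 3.3], the lower-level data are convex in $y$ and satisfy LLICQ and the second-order sufficient condition at $\bar z$, with multiplier $\bar w$. That theorem relies on the following result of [9] for $C^2$ data $f,g$: under these assumptions, $\varphi$ is continuously differentiable at $\bar x$, $\nabla\varphi(\bar x)=\nabla_x\ell(\bar z,\bar w)$, and $\varphi''(\bar x,\cdot)$ exists. So Theorem 3.2 applies, and (3.4) describes the reduced critical cone of [4].

The objectives and active constraints are also assumed there to be regular and Gâteaux differentiable. The middle expression in (3.5) is then a nonnegative linear function, so it vanishes. With $\gamma_k=0$ for $k\notin K_0(d)$, we obtain all the conclusions (3.4)–(3.8) of [4].

## 4. Second-order necessary optimality conditions via Ψ-reformulation

Following [12] and [4], let

$$\Psi(x,y)=\sup_{u\in Y(x)}\min\Big\{f(x,y)-f(x,u),\ -\max_jg_j(x,u)\Big\},$$

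and consider

$$\min\{F(z)\mid\Psi(z)\le0,\ z\in\Omega\}.\tag{LLΨR}$$

The choice $u=y$ shows that $\Psi\ge0$ on $\Omega$. Since $\bar y\in S(\bar x)$, we also have $\Psi(\bar z)=0$. Thus Section 2.3 applies with $\pi=\Psi$. As in [4, Section 4], partial calmness now refers to (LLΨR), and the penalty parameter is called $\mu$. In this section,

$$\Theta(d)=\mu F^\circ(\bar z,d)+\Psi^\circ(\bar z,d),\qquad\mathscr C(\bar z)=\{d\in L\mid\Theta(d)\le0\}.$$

In [4], $\Psi$ is taken to be locally Lipschitz. We assume only what is needed to define $\Psi^{\circ\circ}(\bar z,\cdot)$, whose existence is a hypothesis of [4, Theorem 4.1].

**Theorem 4.1.** *Assume (H). Let $\Psi$ be real-valued near $\bar z$ with $\Psi^\circ(\bar z,\cdot)$ finite, and let (LLΨR) be partially calm at $\bar z$. Then, for every admissible $\mu$ and every $d\in\mathscr C(\bar z)$, no $r$ solves both (2.3) and*

$$\mu\big(F^\circ(\bar z,r)+F^{\circ\circ}(\bar z,d)\big)+\Psi^\circ(\bar z,r)+\Psi^{\circ\circ}(\bar z,d)<0.\tag{4.1}$$

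*Proof.* Let $r$ solve (2.3), and let $P=\mu F+\Psi$. By Lemma 2.1 and admissibility, $P(z_t)\ge P(\bar z)$ for small $t>0$. Since $\Theta(d)\le0$,

$$0\le\frac{P(z_t)-P(\bar z)-t\Theta(d)}{t^2/2}=\mu\,Q_tF+Q_t\Psi.$$

By (2.2), the left-hand side of (4.1) is nonnegative. □

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, let $\mu$ be admissible, let $d\in\mathscr C(\bar z)$, and set*

$$\rho(r)=\mu F^\circ(\bar z,r)+\Psi^\circ(\bar z,r),\qquad b=\mu F^{\circ\circ}(\bar z,d)+\Psi^{\circ\circ}(\bar z,d).$$

*If (3.4) holds, then there are $\lambda\ge0$ and $\gamma_k\ge0$, $k\in K_0(d)$, not all zero, satisfying (3.5).*

*Proof.* If $\Theta(d)=0$, apply Lemma 3.1 to (2.3) and (4.1). If $\Theta(d)<0$, then for any $r$, (2.1) gives $P(z_t)\le P(\bar z)+t\Theta(d)+o(t)<P(\bar z)$ for small $t>0$, where $P=\mu F+\Psi$. By Lemma 2.1, (2.3) has no solution. Apply Lemma 3.1 to it and set $\lambda=0$. □

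**Remark 4.1.** Put $\gamma_k=0$ for $k\notin K_0(d)$. When $F$ and the active constraints are regular and Gâteaux differentiable, the first and third relations in (3.5) give [4, Theorem 4.2]. The second relation is an additional stationarity condition.

## Conclusion

For partially calm bilevel problems with locally Lipschitz data, primal second-order conditions follow from inequality (2.1) and a comparison of objective values along a parabola. For the Ψ-reformulation this proves the primal and dual theorems of [4] as stated. For the value function reformulation, the published primal condition is false. It becomes true when $\varphi'(\bar x,r_1)+\varphi''(\bar x,d_1)$ is replaced by the upper parabolic derivative, and it holds unchanged when $-\varphi$ is locally Lipschitz and regular.
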